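# Global convergence of randomly ordered best responses in networks with convex, at most cubic cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ users splits a flow over a network of general topology. At every step one user, drawn uniformly at random, switches to its exact best response. We prove that this process converges almost surely to the Nash equilibrium from every initial routing, provided that the link costs are common to all users, are strictly increasing, and satisfy $0\le tf''(t)\le (p-1)f'(t)$ for some $p\in[1,3]$. This covers the BPR costs with exponents in $[1,3]$ and all nonconstant polynomials of degree at most three with nonnegative coefficients. A natural measure of the error is reduced in expectation by a factor $\varepsilon\le 1/2$ within $O\big(N\log(1/\varepsilon)/(3-p+1/N)\big)$ steps, whatever the topology, the demands and the cost coefficients. The bound holds for arbitrary compact convex strategy sets, and in that generality it is tight up to an absolute constant. For polynomial costs with nonnegative integer coefficients and integer demands, it gives a randomized high-accuracy algorithm on networks with $m$ links. Up to logarithmic factors, its running time is $Nm^{1+o(1)}$ for degree at most two and $N^2m^{1+o(1)}$ for degree three.

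**Keywords.** Networks; competitive routing; Nash equilibrium; best-response dynamics; stability.

# 1 Introduction

This paper is about how the competing users of a network arrive at an equilibrium. Each user controls a sizable amount of traffic and may split it among several routes. The cost of a link, per unit of flow, grows with the total load on that link. The users may be content providers sharing a communication network, or carriers sharing a road system.

For general topologies, a basic result is due to Altman, Başar, Jiménez and Shimkin [1]. They considered the costs $a_l\lambda^{p(l)}+b_l$ of the US Bureau of Public Roads (BPR). Using the monotonicity condition of Rosen [16], they proved that the Nash equilibrium is unique for a range of exponents which contains $(0,3]$ for every number of users. They also found a case in which it is socially optimal, and proposed such costs as link prices. Harks [10] has since determined exactly which cost classes guarantee uniqueness. For strictly increasing convex costs and an unrestricted number of users, the condition is $tf''(t)\le 2f'(t)$.

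Uniqueness predicts the flows only if the users actually reach the equilibrium. The simplest model of their behavior is that, from time to time, one of them observes the link loads and reoptimizes its own routing. Convergence of such processes has been studied for two users and two links [15], for two parallel links with linear costs [2], for two users on series-parallel networks [13], and for parallel links with either two users or linear costs [5]. With affine costs the game has a convex potential on any topology [7], and the process becomes block coordinate descent (see e.g. [14]). Already for quadratic costs there is in general no potential. As far as we know, global convergence of exact best responses on general topologies has been open even in that case.

Recent progress concerns adjustment in continuous time. Harks [10] characterized the costs for which regularized Frank–Wolfe dynamics are stable. Closest to our work is that of Ghosh [8], in which all users drift continuously toward their best responses. For equal speeds, he proved convergence for polynomial costs of degree $p$ with nonnegative coefficients when $(N-1)(p-3)\le 4$. He also showed that Rosen's condition alone does not ensure convergence, and that cubic costs do not ensure it if the speeds are very unequal. These results do not cover a user who reoptimizes in full. Such a user may move all of its traffic at once, and change the slope of a link cost by an arbitrarily large factor.

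We study full reoptimization under *random polling*, where the user who moves is drawn uniformly at random. We prove global convergence for all strictly increasing convex costs with $tf''\le 2f'$. The users need no step size and no information about each other's demands. The convergence is geometric, at a rate which does not depend on the network. For BPR costs with a fixed exponent in $[1,3)$, each user moves on average only $O(\log(1/\varepsilon))$ times before the expected error has dropped by a factor $\varepsilon$, however many users there are. At the exponent 3 the bound is $O(N\log(1/\varepsilon))$.

Two consequences follow. First, among the classes of smooth, strictly increasing, convex costs that are closed under positive affine transformations, those which always give a unique equilibrium are exactly those for which random polling always leads to a single outcome. Second, a best response is a single-commodity flow problem. For polynomial costs of degree at most three with nonnegative integer data, the equilibrium can therefore be computed to high accuracy in time almost linear in the number of links.

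Section 2 describes the model. Section 3 contains the convergence theorem, whose proof rests on a scalar inequality established in the appendix. Section 4 shows in what sense the cost class and the rate are best possible. Section 5 deals with computation.

# 2 The model

Let $L$ be a set of $m$ links, shared by $N$ users. User $i$ chooses a vector $\lambda^i=(\lambda^i_l)_{l\in L}$ from a nonempty compact convex set $S^i\subset\mathbb R_+^L$. The load on link $l$ is $\lambda_l=\sum_i\lambda_l^i$, and user $i$ pays

$$J^i(\lambda)=\sum_{l\in L}\lambda_l^i f_l(\lambda_l)+\psi^i(\lambda^i),\tag{1}$$

where the private cost $\psi^i$ is continuous and convex.

Our main interest is in *routing games*. Here $L$ is the arc set of a directed graph, $f_l\ge0$ and $\psi^i=0$. The set $S^i$ consists of the flows of value $\Lambda^i$ from the source of user $i$ to its destination, with $0\le\lambda^i_l\le\Lambda^i$. The upper bound is harmless, since a best response contains no cycle. Different users may have different sources and destinations. The general form (1) also allows private tolls and elastic demands. It includes Cournot competition in several markets, where $-f_l$ is the price in market $l$.

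We fix $p\in[1,3]$ and impose the following condition on every link cost.

**$(A_p)$** The function $f$ is continuously differentiable on $[0,\infty)$. On $(0,\infty)$, $f'$ is positive and nondecreasing, and $f'(t)/t^{p-1}$ is nonincreasing.

Then $f'$ is locally Lipschitz on $(0,\infty)$, and $0\le tf''(t)\le(p-1)f'(t)$ almost everywhere. The BPR cost $at^q+b$ with $a>0$ and $1\le q\le p$ satisfies $(A_p)$, and so does any finite sum of such costs.

The marginal cost of user $i$ on link $l$ is

$$g_l^i(\lambda)=f_l(\lambda_l)+\lambda^i_lf_l'(\lambda_l).$$

It is strictly increasing in $\lambda^i_l$, so best responses are unique. The vector $\lambda^i\in S^i$ is the best response to the other flows if and only if

$$\sum_l g^i_l(\lambda)(\lambda^i_l-z_l)\le\psi^i(z)-\psi^i(\lambda^i)\qquad\text{for all }z\in S^i.\tag{2}$$

A Nash equilibrium is a feasible profile at which (2) holds for all $i$. One exists by [16]. We fix an equilibrium $\hat\lambda$ and write $\hat g^i_l=g^i_l(\hat\lambda)$.

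*Random polling* starts from any feasible profile $\lambda(0)$. At step $k$ a user is drawn uniformly, independently of the past. The profile $\lambda(k+1)$ is obtained from $\lambda(k)$ by replacing that user's flow with its best response.

We measure the error of a profile by

$$\Delta(\lambda)=\sum_l\Delta_l(\lambda)+\sum_iR^i(\lambda^i),\tag{3}$$

where

$$\begin{aligned}
\Delta_l(\lambda)&=f_l'\big(\max\{\lambda_l,\hat\lambda_l\}\big)\Big[(\lambda_l-\hat\lambda_l)^2+\sum_i(\lambda^i_l-\hat\lambda^i_l)^2\Big],\\
R^i(\lambda^i)&=\sum_l\hat g^i_l(\lambda^i_l-\hat\lambda^i_l)+\psi^i(\lambda^i)-\psi^i(\hat\lambda^i).
\end{aligned}$$

The term $\Delta_l$ is a squared distance expressed in units of cost. The term $R^i$ is nonnegative by (2). In a routing game it charges user $i$ for flow on routes whose marginal cost at equilibrium is not minimal. The function $\Delta$ is continuous and vanishes only at $\hat\lambda$.

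We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The notation $A\lesssim B$, or $B\gtrsim A$, means that $A\le CB$ for an *absolute* constant $C>0$. In particular, $C$ does not depend on $N$, $p$ or the game.

# 3 Convergence to the Nash equilibrium

**Theorem 1** *There is an absolute constant $c\in(0,1/9]$ with the following property. Let all link costs satisfy $(A_p)$ with $1\le p\le3$, and put $\theta=c\,(3-p+1/N)$. Then under random polling, from every feasible initial profile,*

$$\mathbb E\,\Delta(\lambda(k))\le72\,(1-\theta/N)^k\,\Delta(\lambda(0)),\qquad k\ge0.\tag{4}$$

*In particular, $\lambda(k)$ converges almost surely to $\hat\lambda$, which is the only equilibrium.*

We construct a Lyapunov function link by link. Let

$$\Phi_l(t)=\int_{\hat\lambda_l}^t\big(f_l(u)-f_l(\hat\lambda_l)\big)\,du$$

be the Beckmann integral [3], centered at the equilibrium, and let $e^i_l=\lambda^i_l-\hat\lambda^i_l$. If $\hat\lambda_l>0$, define

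$$\begin{aligned}
W_l(\lambda)={}&\Phi_l(\lambda_l)+\max\Big\{\Phi_l(\lambda_l),\ \tfrac12f_l'(\hat\lambda_l)(\lambda_l-\hat\lambda_l)^2\Big\}\\
&+f_l'(\hat\lambda_l)\sum_i\Big[(e_l^i)^2+\frac{((e_l^i)^-)^3}{3\hat\lambda_l}\Big].
\end{aligned}\tag{5}$$

If $\hat\lambda_l=0$, define $W_l(\lambda)=2\Phi_l(\lambda_l)$. For an affine cost, (5) without its cubic term is twice the quadratic part of the potential of [7]. The maximum and the cubic term serve to control large moves.

**Lemma 1** *Let $f_l$ satisfy $(A_p)$, and let $\lambda$ be any nonnegative profile.*

*(i) We have $\Delta_l/36\le W_l\le2\Delta_l$.*

*(ii) For each $i$, let $\lambda^{(i)}$ be obtained from $\lambda$ by replacing $\lambda^i$ with an arbitrary $y^i\ge0$. If the absolute constant $c$ is small enough, then*

$$\sum_i\big[W_l(\lambda^{(i)})-W_l(\lambda)\big]\le\sum_i\big(g^i_l(\lambda^{(i)})-\hat g^i_l\big)\big(2y^i_l-\lambda^i_l-\hat\lambda^i_l\big)-\theta\,W_l(\lambda).\tag{6}$$

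**Proof of Theorem 1:** Put $V=\sum_lW_l+2\sum_iR^i$. By Lemma 1(i), $\Delta/36\le V\le2\Delta$.

Let $y^i$ be the best response of user $i$ at a feasible profile $\lambda$. Apply (2) at $\lambda^{(i)}$ twice, with $z=\lambda^i$ and with $z=\hat\lambda^i$. Adding the two inequalities and subtracting the terms in $\hat g$ gives

$$\sum_l\big(g^i_l(\lambda^{(i)})-\hat g^i_l\big)\big(2y^i_l-\lambda^i_l-\hat\lambda^i_l\big)\le R^i(\lambda^i)-2R^i(y^i).\tag{7}$$

We sum (6) over the links and use (7). Since $\theta\le1/3$,

$$\sum_i\big[V(\lambda^{(i)})-V(\lambda)\big]\le-\theta\sum_lW_l(\lambda)-\sum_iR^i(\lambda^i)\le-\theta V(\lambda).\tag{8}$$

Thus $\mathbb E\,V(\lambda(k+1))\le(1-\theta/N)\,\mathbb E\,V(\lambda(k))$, and (4) follows.

By (4), $\sum_k\Delta(\lambda(k))$ is finite almost surely. Compactness of the strategy sets then gives $\lambda(k)\to\hat\lambda$. Every equilibrium is a rest point of the process, so there is no other. $\diamond$

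**Proof of Lemma 1:** We drop the index $l$ and write $X=\lambda_l$. For the user under consideration we write $x=\lambda^i_l$, $y=y^i_l$ and $Y=X-x+y$.

*Links with $\hat\lambda_l=0$.* Adding a constant to $f$ changes nothing, so let $f(0)=0$. For $0\le t\le X$ with $X>0$ we have $f'(X)t^2/X^2\le f'(t)\le f'(X)$. Hence $W=2\int_0^X(X-t)f'(t)\,dt$ lies between $f'(X)X^2/6$ and $f'(X)X^2$, which gives (i).

For (ii), put $z=x/2$ and $Z=X-z$, and let

$$\Gamma=\big(f(Y)+yf'(Y)\big)(2y-x)-2\Phi(Y)+2\Phi(X).$$

Then

$$\tfrac12\Gamma=yf'(Y)(y-z)+\big[\Phi(Z)-\Phi(Y)-f(Y)(Z-Y)\big]+\big[\Phi(X)-\Phi(Z)\big].$$

If $y\ge z$, the first two terms are nonnegative. If $y=z-w$ with $w>0$, their sum is at least $f'(Y)(\frac32w^2-zw)\ge-f'(Z)z^2/6$. The last term is at least $f'(Z)z^2/2$. Therefore $\Gamma\ge\frac43(\Phi(X)-\Phi(Z))\geq 0$. This settles the case $X=0$. If $X>0$, convexity gives $\Phi(X)-\Phi(Z)\ge z\Phi(X)/X$. Summing over the users, we get $\sum_i\Gamma\ge W/3$, and (6) holds.

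*Links with $\hat\lambda_l>0$.* Measure flows in units of $\hat\lambda_l$, and replace $f(t)$ by $(f(\hat\lambda_lt)-f(\hat\lambda_l))/(\hat\lambda_lf'(\hat\lambda_l))$. This divides every term in the lemma by the same positive number. We may thus assume that

$$\hat\lambda_l=1,\qquad f(1)=0,\qquad f'(1)=1.$$

Let $s=\hat\lambda^i_l\in[0,1]$ be the user's share at equilibrium. Let $\sigma=x/X$ be its current share, with $\sigma=0$ if $X=0$. Put

$$e=x-s,\qquad v=y-s,\qquad d=y-x,\qquad E=X-1,\qquad H=Y-1,$$

so that $v=e+d$ and $H=E+d$.

We first check (i). Since $e^-\le1$, the user's term in (5) lies between $e^2$ and $\frac43e^2$. If $X\le1$, the first two terms of (5) add up to a number between $E^2/2$ and $E^2$. If $X>1$, they add up to $2\Phi(X)$. This lies between $f'(X)E^2/6$ and $f'(X)E^2$, because $f'(X)(t-1)^2/E^2\le f'(t)\le f'(X)$ on $[1,X]$. Finally, $f'(X)\le4$ if $X\le2$, while $\sum_ie_i^2\le X^2+1\le5E^2$ if $X>2$. These bounds give (i).

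For (ii), we describe the nonlinear part of the cost by

$$K(t)=f'(t)-1,\qquad F(t)=\int_1^tK,\qquad P(t)=\int_1^tF.$$

Let $K_+,F_+,P_+$ agree with these functions on $[1,\infty)$ and vanish on $[0,1]$. Since $F\ge0$,

$$W=E^2+P(X)+P_+(X)+\sum_i\big[e_i^2+(e_i^-)^3/3\big].$$

The main device is a transfer among the users,

$$T=E\,(x-sX)+(\sigma-s)F_+(X),$$

whose sum over all users is zero. It allows us to prove (6) one user at a time. Define

$$\Gamma=\big(g^i(\lambda^{(i)})-\hat g^i\big)(2y-x-s)-\big[W(\lambda^{(i)})-W(\lambda)\big]-T.$$

Then (6) says that $\sum_i\Gamma\ge\theta W$. We have $g^i(\lambda^{(i)})-\hat g^i=H+v+F(Y)+yK(Y)$ and $2y-x-s=v+d$. Expanding gives

$$\Gamma=Q_0+\big(F(Y)+yK(Y)\big)(v+d)-\int_X^Y(F+F_+)-(\sigma-s)F_+(X)+\chi,\tag{9}$$

where

$$Q_0=d^2+v^2+sE^2,\qquad\chi=\tfrac13\big[(e^-)^3-(v^-)^3\big].$$

We prove in the appendix that

$$\Gamma\gtrsim(1-s)e^2+s^2(e+E)^2+(3-p)(e^2+sE^2)+\sigma P_+(X).\tag{10}$$

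It remains to sum (10) over the users. Let $\Omega=E^2+\sum_ie_i^2$. The last two terms of (10) sum to $(3-p)\Omega+P_+(X)$. We claim that the first two sum to $\gtrsim\Omega/N$.

If all shares $s_i$ are at most $1/2$, this follows from $E^2\le N\sum_ie_i^2$. Otherwise one share, say $s_1$, exceeds $1/2$, and the sum is at least $\frac14(e_1+E)^2+\frac12\sum_{i\ge2}e_i^2$. Put $r=\sum_{i\ge2}e_i$. Then

$$r^2\le N\sum_{i\ge2}e_i^2,\qquad 2e_1=(e_1+E)-r,\qquad 2E=(e_1+E)+r,$$

and the claim follows again.

Since $W\le\frac43\Omega+2P_+(X)$, we conclude that $\sum_i\Gamma\gtrsim(3-p+1/N)W$. $\diamond$

The theorem can also be stated without reference to the equilibrium. Let $J(\lambda)=\sum_l\lambda_lf_l(\lambda_l)$ be the total cost. Let $\mathrm{gap}(\lambda)$ be the largest saving that any one user can obtain by deviating from $\lambda$.

**Corollary 1** *In a routing game whose costs satisfy $(A_p)$ with $1\le p\le 3$, random polling gives*

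$$\mathbb E\,\mathrm{gap}(\lambda(k))\lesssim(1-\theta/N)^kJ(\lambda(0)).$$

**Proof:** By (4), it suffices to show that $\mathrm{gap}(\lambda)\lesssim\Delta(\lambda)\lesssim J(\lambda)$.

Fix a user $i$. Let $r_l$ and $\hat r_l$ be the loads of the other users under $\lambda$ and $\hat\lambda$. Put $\zeta_l=|r_l-\hat r_l|$, $M_l=\max\{\lambda_l,\hat\lambda_l\}$ and $\gamma_l(u,r)=f_l(u+r)+uf_l'(u+r)$. By switching to $y$, the user saves

$$R^i(\lambda^i)-R^i(y)+\sum_l\int_{y_l}^{\lambda^i_l}\big[\gamma_l(u,r_l)-\gamma_l(\hat\lambda^i_l,\hat r_l)\big]\,du.$$

The integrand is nonnegative for $u\ge\hat\lambda^i_l+\zeta_l$ and nonpositive for $u\le\hat\lambda^i_l-\zeta_l$. So the integral is largest at some $y_l$ within $\zeta_l$ of $\hat\lambda^i_l$. On $[0,2M_l]\times[0,M_l]$, the function $\gamma_l$ is Lipschitz in each argument with constant $4f_l'(3M_l)\le36f_l'(M_l)$. The integral is therefore at most $36f_l'(M_l)(|e^i_l|+2\zeta_l)^2\lesssim\Delta_l$. This proves the first inequality.

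For the second, $(A_p)$ and $f_l\ge0$ imply $tf_l'(t)\le3f_l(t)$, and hence $f_l(8t)\le512f_l(t)$. We use (2) at $\hat\lambda$, and then treat the links with $\lambda_l\le\hat\lambda_l/8$ separately from the others:

$$J(\hat\lambda)\le\sum_{i,l}\hat g^i_l\hat\lambda^i_l\le\sum_{i,l}\hat g^i_l\lambda^i_l\le4\sum_lf_l(\hat\lambda_l)\lambda_l\le\tfrac12J(\hat\lambda)+2048\,J(\lambda).$$

Thus both $J(\hat\lambda)$ and $\sum_iR^i(\lambda^i)$ are $\lesssim J(\lambda)$. Moreover $\Delta_l\le3M_l^2f_l'(M_l)\le9M_lf_l(M_l)$, and the sum of these terms is at most $9(J(\lambda)+J(\hat\lambda))$. $\diamond$

Suppose in particular that all users have the same source and destination, and that $f_l(t)=a_lt^p$ with $a_l>0$ and a common $p\in[1,3]$. The equilibrium then minimizes $J$ [1, Theorem 2]. Theorem 1 shows that under these prices, uncoordinated reoptimization leads the network to its social optimum.

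# 4 Sharpness of the cost class and of the rate

We use the following result of Harks [10, Theorem 4], specialized to convex costs. Let $\mathcal C$ be a class of strictly increasing convex $C^2$ functions on $[0,\infty)$ which is closed under $f\mapsto af+b$ for $a>0$ and $b\in\mathbb R$. Let $N\ge2$, and suppose that some $f\in\mathcal C$ violates $tf''(t)\le(2+\frac4{N-1})f'(t)$ at some $t$. Then there is an $N$-user routing game on an acyclic network, with positive costs from $\mathcal C$, which has more than one equilibrium.

**Corollary 2** *Let $\mathcal C$ be a class of strictly increasing convex $C^2$ costs which is closed under positive affine transformations. The following are equivalent.*

*(i) Every routing game with costs in $\mathcal C$, with any number of users, has a unique equilibrium.*

*(ii) In every such game there is a profile to which random polling converges almost surely from every initial profile.*

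*(iii) Every $f\in\mathcal C$ satisfies $tf''(t)\le2f'(t)$ for all $t\ge0$.*

**Proof:** Theorem 1 shows that (iii) implies (ii). Equilibria are rest points, so (ii) implies (i). Harks's result, with $N\to\infty$, shows that (i) implies (iii). $\diamond$

The rate in Theorem 1 deteriorates as $p$ approaches 3. In the general model (1), this cannot be avoided. The example below is built on the direction $(-1,\frac2{N-1},\dots,\frac2{N-1})$, which is extremal for monotonicity [10, Lemma 2].

**Theorem 2** *Let $N\ge2$ and $1\le p\le3$. There are a game of the form (1), with link costs $t^p$, segments as strategy sets and affine private costs, and a number $\gamma$ with $0<\gamma<\min\{1,\,4(3-p+1/N)\}$, such that for every $k$,*

$$\sup_{\lambda(0)\ne\hat\lambda}\frac{\mathbb E\,\Delta(\lambda(k))}{\Delta(\lambda(0))}\ge(1-\gamma/N)^{2k}.$$

**Proof:** Take $N$ links and put $n=N-1$. User $i$ chooses $\xi_i\in[0,1]$. It places $1-\xi_i$ on link $i$ and $2\xi_i/n$ on each other link, and it has the private cost $\beta\xi_i$. When all users choose the same value $\xi$,

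$$\frac{\partial J^i}{\partial\xi_i}=(1+\xi)^p+p(1+\xi)^{p-1}\big(\xi-1+4\xi/n\big)+\beta.$$

Let $\gamma(\xi)$ be the derivative of this expression with respect to $\xi$, divided by $\partial^2J^i/\partial\xi_i^2$. It does not depend on $\beta$, and

$$\gamma(0)=\frac{3-p+4/n}{p+1+8/n}.$$

This value satisfies the strict bounds in the theorem. Hence so does $\gamma=\gamma(\hat\xi)$ for some small $\hat\xi>0$. Choose $\beta$ so that $\partial J^i/\partial\xi_i=0$ at $\hat\xi\mathbf 1$, where $\mathbf 1$ is the vector of ones. This point is the equilibrium, and it is interior.

By the implicit function theorem, the $N$ update maps are continuously differentiable near the equilibrium. The average of their Jacobians there has the eigenvector $\mathbf 1$, with eigenvalue $1-\gamma/N$. Start from $(\hat\xi+\eta)\mathbf 1$. The draws are independent, so for fixed $k$ the expected deviation after $k$ steps is $\eta(1-\gamma/N)^k\mathbf 1+o(\eta)$.

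Each $R^i$ is affine, nonnegative and zero at an interior point, so it vanishes identically. Hence $\Delta$ is a positive definite quadratic form in the deviation, up to terms of smaller order. We apply Jensen's inequality and let $\eta\to0$. $\diamond$

By Theorems 1 and 2, for $N\ge2$ and $\varepsilon\le1/2$, the worst-case number of steps needed in model (1) to reduce the expected error by a factor $\varepsilon$ is

$$\Theta\Big(\frac{N}{3-p+1/N}\,\log\frac1\varepsilon\Big),$$

uniformly in $N$ and in $p\in[1,3]$.

# 5 Computation of the Nash equilibrium: Polynomial costs

With affine costs, the equilibrium solves a convex quadratic program [7]. Up to degree three it solves a monotone variational inequality, to which ellipsoid methods apply (see [9] for the Cournot case). Theorem 1 allows us to use single-commodity flow algorithms instead. A reduction of this kind was obtained for certain convex multicommodity minimization problems by Chen and Ye [6].

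We rely on the following result [4]. On a directed graph with $m$ arcs, with integer demands and capacities bounded by $U_1$ and integer costs bounded by $U_2$, a minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U_1\log U_2$. The flow can be taken to be integral [12].

**Theorem 3** *Consider a routing game with $m$ links and demands in $\{1,\dots,U\}$. Let the link costs be nonconstant polynomials of degree at most three, with coefficients in $\{0,\dots,U\}$. Given $\varepsilon\in(0,1/2)$, a randomized algorithm finds a feasible profile $\lambda$ such that, with probability at least $1-\varepsilon$,*

$$|\lambda^i_l-\hat\lambda^i_l|\le\varepsilon\qquad\text{for all }i,l.$$

*Its running time is $N^2m^{1+o(1)}\log^{O(1)}(mNU/\varepsilon)$. If all degrees are at most two, the factor $N^2$ can be replaced by $N$.*

Since a profile has $Nm$ entries, the second bound is almost linear in the size of the output.

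**Proof:** We simulate random polling with *grid flows*, whose entries are multiples of a small negative power $\eta$ of 2. Initially each user takes a single path.

The polled user has to minimize $h(u)=\sum_lh_l(u_l)$ over $S^i$. Here $h_l(u_l)=u_lf_l(r_l+u_l)$, and $r_l$ is the load of the others. Choose $B=(2mNU)^{O(1)}$ so that it bounds $\Delta$, $h$, $\sum_l\max|h_l'|$ and $U^2\sum_l\max|h_l''|$ on the feasible ranges.

We first find a best feasible grid flow $u^*$. We use piecewise linear approximation, in the spirit of [11]. Given a feasible grid flow $u$, let $\bar h_l\ge h_l$ be the linear interpolant of $h_l$ at the points $0$, $\Lambda^i$, $u_l$, and those points $u_l\pm2^j\eta$, $j\ge0$, which lie in $[0,\Lambda^i]$. One of these points lies between $(u_l+u^*_l)/2$ and $u^*_l$. By convexity,

$$\bar h_l\big((u_l+u^*_l)/2\big)\le\big(h_l(u_l)+h_l(u_l^*)\big)/2.$$

Minimizing $\sum_l\bar h_l$ over $S^i$ is a minimum-cost flow problem with $O(m\log(U/\eta))$ arcs. Its capacities are multiples of $\eta$, and its costs are multiples of $\eta^3$. After scaling to integers, we obtain an optimal solution which is a grid flow. By the last inequality, replacing $u$ with this flow at least halves $h(u)-h(u^*)$. That difference is a multiple of $\eta^4$, so a best grid flow is reached after $O(\log(B/\eta))$ repetitions.

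By total unimodularity, some feasible grid flow differs from the exact best response by at most $\eta$ on each link. Hence $h(u^*)\le\min_{S^i} h+B\eta$. For every $z\in S^i$ it follows that

$$-B\eta\le h\big(u^*+\sqrt\eta\,(z-u^*)\big)-h(u^*)\le\sqrt\eta\,\nabla h(u^*)\cdot(z-u^*)+B\eta.$$

So $u^*$ satisfies (2) up to an additive error $2B\sqrt\eta$.

Lemma 1 holds for arbitrary vectors $y^i$. The proof of Theorem 1 therefore applies, with $4B\sqrt\eta$ added to the right side of (7). It gives

$$\mathbb E\,\Delta(\lambda(k))\le72B(1-\theta/N)^k+144BN\sqrt\eta/\theta.$$

The right side is at most $\varepsilon^5$ for suitable $k=O((N/\theta)\log(B/\varepsilon))$ and $\log(1/\eta)=O(\log(B/\varepsilon))$.

If $|\lambda^i_l-\hat\lambda^i_l|>\varepsilon$ for some $i$ and $l$, then $\Delta\ge f_l'(\varepsilon)\varepsilon^2\ge\varepsilon^4$. By Markov's inequality, this has probability at most $\varepsilon$. Finally, $\theta=c/N$ for $p=3$, and $\theta\ge c$ for $p=2$. $\diamond$

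# 6 Conclusion

For link costs satisfying $(A_p)$ with $1\le p\le3$, users who reoptimize in uniformly random order reach the Nash equilibrium from any initial routing, at a rate independent of the network. In this range, the costs proposed in [1] for their unique equilibrium also make that equilibrium globally stable. For polynomial costs with nonnegative integer data, the same process yields a fast algorithm.

Our proof does not cover concave costs or unequal polling probabilities. Nor does it cover, for a fixed $N$, the exponents $3<p\le(3N+1)/(N-1)$, for which the equilibrium is still unique [10]. That range includes the quartic BPR cost with at most five users.

# 7 Appendix

We prove (10). The variables satisfy $0\le s\le1$, $0\le x\le X$ and $0\le y\le Y$, with $X-x=Y-y$. The cost is normalized by $f(1)=0$ and $f'(1)=1$, and $\Gamma$ is given by (9). Put

$$Q=d^2+(1-s)v^2+s^2(v+H)^2+s(H^-)^3.$$

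Since $H=E+d$, $H^-\le1$ and $(1-s)+s^2\ge3/4$, we have

$$Q\lesssim Q_0\lesssim Q+sH^2.\tag{11}$$

Most of the work is to show that $(A_3)$ implies

$$\Gamma\gtrsim Q+\sigma P_+(X).\tag{12}$$

We do this in three cases, and treat the dependence on $p$ at the end.

The following consequences of $(A_3)$ are used throughout. The function $K$ is nondecreasing, $K(t)$ lies between $0$ and $t^2-1$, and $K'(t)\le2(1+K(t))/t$ almost everywhere. For $t\ge1$, we have $F(t)\le(t-1)K(t)$ and $P(t)\le(t-1)F(t)/2$.

When $v<0$ we write $w=-v$, so that $s=y+w\le1$. In that situation we put

$$Q_1=(w-yH)^2+\big(w+y(1-s)\big)H^2.$$

Then $(1-s)w^2\le2(w-yH)^2+2(1-s)y^2H^2\le2Q_1$. Also $s(H-w)=(yH-w)+wH+(1-s)w$, and the square of each term on the right is at most $2Q_1$. Hence

$$Q\lesssim Q_1+d^2\qquad\text{if }v<0\text{ and }Y\ge1.\tag{13}$$

**Case 1: $Y\le1$.**

Put $h=1-Y$ and $j=1-\sqrt{f'(Y)}$. Then $0\le j\le h$ and $K(Y)=-(2j-j^2)$. We have

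$$Yj^2\le F(Y)\le h^2-h^3/3.\tag{14}$$

Indeed, $F(Y)=\int_Y^1(1-f')$, and the upper bound follows from $f'(t)\ge t^2$. For the lower bound let $Y>0$, and use $f'(t)\le(1-j)^2t^2/Y^2$ on the interval $[Y,Y/(1-j)]\subset[Y,1]$. This gives $F(Y)\ge Y(j^2-j^3/3)/(1-j)\ge Yj^2$.

Next we bound the terms of (9) that involve $f$ at points other than $Y$. Let

$$\begin{aligned}
\Xi&=F(Y)d-\int_X^Y(F+F_+)-(\sigma-s)F_+(X)\\
&=\int_Y^X(X-t)K(t)\,dt+P_+(X)-(\sigma-s)F_+(X).
\end{aligned}$$

If $X\le1$, then $\Xi\ge-d^2/2$, because $K\ge-1$. If $X>1$, put $a=(\sigma-s)^+$. Using $K\ge-1$ on $[Y,1]$, we get

$$\begin{aligned}
\Xi+\tfrac12d^2&\ge\tfrac12E^2+2P(X)-aF(X)=\int_1^X(X-t)\big(1+2K-aK'\big)\,dt\\
&\ge-\int_1^X(X-t)\Big(\frac{2a}t-1\Big)dt+2\int_1^X(X-t)K(t)\Big(1-\frac1t\Big)dt.
\end{aligned}$$

The first integral in the last line is at most

$$E\int_1^\infty(2a-t)^+dt=\tfrac12E\big((2a-1)^+\big)^2\le\tfrac18X^2a^4\le\tfrac18(1-s)e^2.$$

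Here we used $E\le X^2/4$, $2a-1\le a^2$, $aX\le e^+$ and $a\le1-s$. The second term is nonnegative. It is also at least $P(X)-E^2/2$, since $2K(1-1/t)\ge K(1-1/t^2)\ge K-1$. Moreover $E\le|d|$.

For every $X$ we thus have $\Gamma\ge\Gamma_1+(P_+(X)-d^2/2)^+$, where

$$\Gamma_1=\tfrac12d^2+v^2+s(h+d)^2-y(2j-j^2)(v+d)+F(Y)v+\chi-\ell.$$

Here $\ell=(1-s)e^2/8$ if $d<0$, and $\ell=0$ otherwise. Since $Q\ge d^2$, it suffices to show that $\Gamma_1\gtrsim Q$.

*(a) Let $v\ge0$.* Then $\chi\ge0$ and $\ell\le(1-s)(v^2+d^2)/4$. If $v+d\le0$, we get $\Gamma_1\ge Q_0/4$ at once.

Suppose that $v+d>0$, so that $y>0$. By (14), $y=s+v$ and $j\le h$,

$$-y(2j-j^2)(v+d)+F(Y)v\ge yj^2(2v+d)-2jv(v+d)-2sh(v+d).$$

We minimize the right side over $j$. We also use $v/y\le1-s$, which holds because $y\le1$. The result is

$$\Gamma_1\ge s\big[(h-v)^2+\tfrac32d^2\big]+(1-s)b-\ell,\qquad b=\tfrac12d^2+v^2-\frac{v(v+d)^2}{2v+d}.$$

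If $d<0$, then $b\ge(v^2+d^2)/2$, and so $(1-s)b-\ell\ge(1-s)(v^2+d^2)/4$. If $d\ge0$, then $\ell=0$ and

$$b=\tfrac12(v-d)^2+\frac{v^2d}{2(2v+d)}\gtrsim v^2+d^2.$$

The last step holds because the middle expression is homogeneous of degree two, and is continuous and positive for $v,d\ge0$ not both zero.

In either event $\Gamma_1\gtrsim d^2+(1-s)v^2+s(h-v)^2$. Finally, $|h-v|\le1$ and $v\le1-s$ give $sh^3\le4s(h-v)^2+4(1-s)v^2$. Hence $\Gamma_1\gtrsim Q$.

*(b) Let $v=-w<0$.* If $d\ge0$, then $\chi\ge0$, $\ell=0$ and $y(2j-j^2)(d-w)\le2shd$. By (14),

$$\Gamma_1\ge\tfrac12d^2+w^2+yh^2+\tfrac13wh^3.$$

If $d=-\delta<0$, the term containing $j$ is nonnegative, $\chi\ge-w^2/3$ and $e=\delta-w$. By (14),

$$s(h-\delta)^2-wF(Y)\ge yE^2+w\big(\delta^2-2h\delta+\tfrac13h^3\big)\ge yE^2+\tfrac1{12}wh^3-w\delta.$$

The last step uses $\delta^2+h^3/4\ge\delta h^2\ge\delta(2h-1)$. Therefore

$$\begin{aligned}
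\Gamma_1&\ge\tfrac12\delta^2+\tfrac23w^2-w\delta-\tfrac18e^2+yE^2+\tfrac1{12}wh^3\\
&=\tfrac38e^2+\tfrac16w^2+yE^2+\tfrac1{12}wh^3.
\end{aligned}$$

For both signs of $d$ we obtain $\Gamma_1\gtrsim d^2+w^2+yh^2+wh^3$. This is $\gtrsim Q$, because $s(w+h)\le2w+yh$ and $sh^3\le yh^2+wh^3$.

**Case 2: $Y>1$ and $d\ge0$.**

Let $z=(x+s)/2$ and $Z=X-x+z$. Then $v+d=2(Y-Z)$ and $e=2(X-Z)$. Integration by parts gives

$$F(Y)(v+d)-2\int_X^YF_+=eF_+(X)+2\int_X^Y(t-Z)K_+(t)\,dt.$$

We also have $(e-\sigma+s)F_+(X)=\sigma EF_+(X)\ge\sigma P_+(X)$. Further, $\int_X^Y(F-F_+)\le(E^-)^3/3$, since $F(t)\le(1-t)^2$ on $[0,1]$. Hence $\Gamma\ge\Gamma_2+\sigma P_+(X)$, where

$$\Gamma_2=Q_0+2yK(Y)(Y-Z)+2\int_X^Y(t-Z)K_+(t)\,dt+\chi-\tfrac13(E^-)^3.\tag{15}$$

Here $\chi\ge0$ and $E^-\le\min\{1,d\}$. We show that $\Gamma_2\gtrsim Q$.

*(a) Let $Z\le\max\{X,1\}$.* The second and third terms of (15) are nonnegative. So $\Gamma_2\ge Q_0-d^2/3\ge\frac23Q_0$.

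*(b) Let $Z>\max\{X,1\}$ and $Y\le Z$.* Then $v=-w<0$ and $d\le w$. The second and third terms of (15) add up to at least $-\mu K(Y)$, where $\mu=y(w-d)+wd\geq 0$. The last two add up to at least $w^2d+wd^2$. Using $K(Y)\le2H+H^2$ and $sd+\mu=w(y+2d)$, we obtain

$$\Gamma_2\ge Q_1-d(w-y)H^2-4wHd+M,\qquad M=(1+s+w)d^2+w^2d.$$

Since $0\le d\le y$, we have $d(w-y)\le w^2/4\le w/4$. Since $1\ge s\ge w+d$, we have

$$M\ge3wd^2+2d^3+w^2d\ge(3+2\sqrt2)\,wd^2.$$

The inequality of the arithmetic and geometric means now gives $4wHd\le\frac{24}{25}\big(\frac34wH^2+M\big)$. Thus $\Gamma_2\gtrsim Q_1+M\ge Q_1+d^2$, and (13) applies.

*(c) Let $Y>Z>\max\{X,1\}$.* Keep $x$, $X$ and $s$ fixed, and compare $y$ with the choice $z$, which falls under (b). We have $d^2+v^2=e^2/2+2(y-z)^2$. None of the other terms in (15) is smaller at $y$ than at $z$. Hence

$$\Gamma_2(y)\ge\Gamma_2(z)+2(y-z)^2\gtrsim Q(z)+(y-z)^2\gtrsim Q(y).$$

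**Case 3: $Y>1$ and $d=-\delta<0$.**

Keep $y$, $Y$ and $s$ fixed, and regard $G=\Gamma-\chi$ as a function of $\delta\geq 0$, with $x=y+\delta$ and $X=Y+\delta$. Put $q=1/Y$ and $A=qHF(Y)$. From (9),

$$\begin{aligned}
G(0)&=v^2+sH^2+yvK(Y)+yA,\\
G'(0)&=A+2sH-vK(Y)-qyK(Y)+q^2yF(Y)\ \ge\ A-(1+q)vK(Y).
\end{aligned}$$

The inequality uses $y=s+v$ and $qK(Y)\le2H$.

The second derivative of $xF(X)/X$ with respect to $\delta$ is $2(1-\sigma)(F(X)/X)'+\sigma K'(X)$. This is at most $2(K(X)+\sigma)/X$. So $G'$, which is locally Lipschitz, satisfies almost everywhere

$$G''\ge2s+2K(X)(1-1/X)+2(1-x/X^2).$$

Now $x/X^2\le1/X$, and also $x/X^2\le y+\delta/(1+\delta)^2\le y+1/4$. It follows that

$$G''\ge2f'(X)(1-1/X)\ge K(X)\qquad\text{and}\qquad G''\ge2(\tfrac34-v).\tag{16}$$

Let $I=G(\delta)-G(0)-\delta G'(0)$ and $D=\int_Y^X(X-t)K(t)\,dt$. By (16),

$$I\ge f'(Y)(1-q)\delta^2,\qquad I\ge D\ge\tfrac12K(Y)\delta^2,\qquad I\ge(\tfrac34-v)\delta^2.\tag{17}$$

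Collecting terms,

$$\Gamma\ge v^2+sH^2+yvK(Y)-(1+q)v\delta K(Y)+xA+I+\chi.\tag{18}$$

The terms $xA$ and $I$ control $\sigma P(X)$. Indeed, $F(Y)\le HK(Y)$ gives $F(Y)\delta\le\frac12HF(Y)+\frac12K(Y)\delta^2$. So $P(X)=P(Y)+F(Y)\delta+D\le HF(Y)+2D$. As $\sigma\le\min\{1,qx\}$, we get

$$\sigma P(X)\le xA+2I.\tag{19}$$

*(a) Let $v\ge0$.* Then $\chi=0$ and $v^2+yvK(Y)\ge f'(Y)v^2$. We have $K(Y)\le f'(Y)(1-q^2)$. Also $(1-q)(1+q)^4<3$ on $[0,1]$, the maximum being at $q=3/5$. By (17),

$$(1+q)v\delta K(Y)\le\sqrt{3f'(Y)v^2\,I}\le\tfrac78\big(f'(Y)v^2+I\big).$$

So (18) gives $\Gamma\ge sH^2+xA+(v^2+I)/8$.

Moreover, $v^2+I\ge\delta^2/16$. For $v\le1/2$ this follows from (17). For $v>1/2$ and $\delta\le2$ it is immediate. For $\delta>2$, (16) gives $G''\ge1$ on $[\delta/2,\delta]$, so that $I\ge\delta^2/8$. With (11) and (19), this proves (12).

*(b) Let $v=-w<0$.* Since $K(Y)\le2H+H^2$, the first three terms of (18) add up to at least $Q_1$. The fourth is nonnegative. Minimizing over $H$ shows that

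$$Q_1\ge(w-yH)^2+wH^2\ge\frac{w^3}{w+y^2}\ge w^4.$$

By (17), $I\ge\frac34\delta^2$. Hence

$$\chi\ge-w^2\delta\ge-\tfrac12w^4-\tfrac12\delta^2\ge-\tfrac12Q_1-\tfrac23I.$$

Thus $\Gamma\ge\frac12Q_1+xA+\frac13I$, and (12) follows from (13) and (19).

**Dependence on $p$.**

Inequality (12) now holds for every normalized cost satisfying $(A_3)$. Let $f$ satisfy $(A_p)$, and put $\rho=(3-p)/8$. Write $f=\rho f_0+(1-\rho)f_1$, where $f_0(1)=0$ and

$$f_0'(t)=\min\big\{1,\ f'(t)/f'(1/2)\big\}.$$

Both $f_0$ and $f_1$ are normalized, and $f_0$ satisfies $(A_3)$. So does $f_1$. On $(0,1/2]$, its derivative is a positive multiple of $f'$, because $f'(1/2)\ge2^{1-p}>\rho$. On $[1/2,\infty)$ we have $f'\ge1/4$, and so $0\le tf''\le(p-1)f'\le2(f'-\rho)$.

The expression (9) is affine in $f$, and $\Gamma[f_1]\ge0$ by (12). Hence $\Gamma[f]\ge\rho\,\Gamma[f_0]$. We claim that $\Gamma[f_0]\gtrsim Q_0$.

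If $X,Y\ge1/2$, then $f_0$ is affine on the relevant range, and $\Gamma[f_0]=Q_0+\chi\ge\frac23Q_0$. Otherwise there are two possibilities. Either $Y\le3/4$, so that $sH^2\le4s(H^-)^3$. Or $X<1/2$ and $Y>3/4$, so that $|H|\le d$. In both, $sH^2\lesssim Q$, and the claim follows from (11) and (12).

Combining this with (12) for $f$ itself, we obtain

$$\Gamma\gtrsim Q+(3-p)Q_0+\sigma P_+(X).$$

Since $e=v-d$ and $E=H-d$, we have $Q\gtrsim(1-s)e^2+s^2(e+E)^2$ and $Q_0\gtrsim e^2+sE^2$. This proves (10). $\diamond$
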